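# Three Sines Can Force Arbitrarily Many Functions in a Game of Calculus of Variations

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the zero-sum game of Boyer, Luo, and Penmetsa, in which each player chooses a function and the payoff is an integral containing an odd kernel. Their computations for the sine kernel found equilibria with at most three functions. We prove that there is no uniform bound for sums of three sines. For every $n$, there are such a kernel and a coupling $a<8.12$, both depending on $n$, for which every equilibrium strategy uses more than $n$ functions. When the players choose numbers instead of functions, seven always suffice. We also find the exact range of the pure equilibrium in the sine game.

## 1 Introduction

The game of Boyer, Luo, and Penmetsa [1] is played as follows. Two players choose functions $f$ and $g$ on $[0,1]$ with $f(0)=g(0)=0$, and the first pays the second

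$$S(f,g)=\int_0^1\Big(f'(t)^2-g'(t)^2-a\,\phi\big(f(t)-g(t)\big)\Big)\,dt .$$

Here $a\ge0$ is the coupling and $\phi$ is an odd function, which we call the *kernel*. Our kernels will be finite sums of sines. We write $N(\phi,a)$ for the smallest number of functions in a Nash equilibrium strategy.

For $\phi=\sin$, it is proved in [1] that $N=1$ when $a\le\pi^3/4\approx7.75$. The computations there show two and then three functions as $a$ grows, and the authors conjecture that the number stays at three. They observe more functions for $\sin^3$, which is a sum of two sines, and propose studying other odd kernels.

The theory of separable games suggests how this picture might extend. Suppose that $\phi$ is a sum of $r$ sines and that the players choose *numbers*, with payoff $x^2-y^2-a\phi(x-y)$. Best replies then depend on only $2r$ trigonometric moments of the opponent's strategy. The moment argument for separable games [2, 3] therefore gives an equilibrium strategy with at most $2r+1$ points. For $r=1$, this is the number three seen in [1]. Our main result is that, for functions, there is no bound in terms of $r$ once $r\geq 3$.

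**Theorem 1.** *For every $n$, there are a rational $\omega\in(1,60)$, an integer $\ell>60$, numbers $\beta,\gamma>0$, and a coupling $a<8.12$ such that*

$$N\big(\sin x+\beta\sin\omega x+\gamma\sin\ell x,\ a\big)>n .$$

Replacing $\phi(x)$ by $q^{-2}\phi(qx)$ only rescales the game. Hence $N$ is also unbounded over odd trigonometric polynomials with three terms and integer frequencies. The kernel and coupling depend on $n$, so Theorem 1 does not decide the conjecture for the sine itself.

Along the way, we show that the range $a\le\pi^3/4$ can be extended, but by less than five percent. Throughout, $v(y)=y-\sin y$.

**Theorem 2.** *The sine game has a pure equilibrium if and only if*

$$a\le a_*:=\min_{x>0}\left(\frac{2}{v(x)}\int_0^x\sqrt{v(x)-v(y)}\,dy\right)^2,$$

*and $\pi^3/4<a_*<8.12$. For $a>a_*$ sufficiently close to $a_*$, the equilibrium strategy is unique and uses two functions, with probabilities $\frac12(1\pm a_*/a)$.*

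**Corollary 3.** *For every $a\in(0,a_*)$ and every $n$, there are sums $\psi$ of three sines, with arbitrarily small $C^1$ norm, such that $N(\sin+\psi,a)>n$.*

Each sine in Theorem 1 has its own role. The first creates an equilibrium with two functions. The second is tuned so that one of these functions can be deformed at almost no cost. The third oscillates rapidly and splits that function into many.

We use time maps, a classical tool for boundary value problems (see Smoller and Wasserman [4]). The use of Fejér's kernel in Section 5.2 is borrowed from the theory of power sums [5, Chapter 5].

## 2 Calculus of Variations

### 2.1 Optimal Strategies

Let $H$ be the space of absolutely continuous $f$ with $f(0)=0$ and $\|f\|^2=\int f'^2<\infty$. Integrals without limits are over $[0,1]$. Note that $\max|f|\le\|f\|$, and that weak convergence in $H$ implies uniform convergence.

A mixed strategy is a probability measure $\mu$ on $H$ with finite second moment. It is *optimal* if $S(f,\mu)\ge0$ for all $f\in H$. Since $S$ is antisymmetric, the Nash equilibria are exactly the pairs of optimal strategies. If $\mu$ and $\nu$ are optimal, then $S(\nu,\mu)=0$, so every function in the support of $\nu$ minimizes $S(\cdot,\mu)$.

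Let $\Phi_t(x)$ be the $\mu$-average of $\phi(x-g(t))$. Minimizers of $S(\cdot,\mu)$ exist by the direct method, and they satisfy

$$2g''=-a\,\Phi_t'(g),\qquad g(0)=g'(1)=0. \tag{1}$$

In [1], differentiability and $g'(1)=0$ are imposed in advance. Such functions are dense in $H$, so (1) shows that both conventions give the same equilibria.

If $g$ satisfies (1), integration by parts gives, for all $z\in H$,

$$S(g-z,\mu)-S(g,\mu)=\|z\|^2-a\int\big[\Phi_t(g-z)-\Phi_t(g)+\Phi_t'(g)z\big]dt. \tag{2}$$

All solutions of (1) have $|g''|\le a\|\phi'\|_\infty/2$, so they lie in one compact subset of $C^1[0,1]$. Glicksberg's theorem [6] says that a game with compact metric strategy spaces and continuous payoffs has a mixed equilibrium. Applying it to this subset gives an optimal strategy.

The support of an optimal strategy is finite. Indeed, the solution of the differential equation with $g(1)=x$ and $g'(1)=0$ has $g(0)=x+O(1)$. This is an analytic function of $x$, so it has finitely many zeros.

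### 2.2 Beating a Pure Strategy

We first consider the kernels

$$\phi(x)=(1-\theta)\sin x+\theta\omega^{-2}\sin\omega x,\qquad 0\le\theta\le1,\quad\omega\ge1. \tag{3}$$

They satisfy $|\phi''|\le1$. Define the odd, strictly increasing function

$$V(y)=\phi'(0)y-\phi(y)=(1-\theta)v(y)+\theta\omega^{-2}v(\omega y).$$

By (1), the only possible pure optimal strategy is $g_a(t)=\frac14a\phi'(0)\,t(2-t)$. By (2),

$$S(g_a-z,g_a)=I_a(z):=\|z\|^2-a\int V(z)\,dt .$$

So a pure equilibrium exists exactly when $I_a\ge0$ on $H$.

For $x>0$, let

$$F(x)=\frac2{V(x)}\int_0^x\sqrt{V(x)-V(y)}\,dy,\qquad T(x)=\int_0^x\frac{dy}{\sqrt{V(x)-V(y)}} .$$

We call $Z(\sigma)=1-V(x-x\sigma)/V(x)$, for $0\le\sigma\le1$, the *profile* of $V$ at $x$. A change of variables gives

$$D(x):=\frac{\sqrt{V(x)}}{x}\big(T(x)-F(x)\big)=\Psi(Z),\qquad \Psi(Z):=\int\big(Z^{-1/2}-2Z^{1/2}\big)d\sigma .$$

Where $V'(x)>0$, these functions are smooth in $(x,\theta,\omega)$, and $F'=(V'/V)(T-F)$. At the isolated zeros of $V'$ we have $T=\infty$. By Fatou's lemma, $D$ is jointly continuous with values in $(-\infty,\infty]$.

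We have $F\to\infty$ as $x\to0$ and as $x\to\infty$, and $F$ increases through each zero of $V'$. Therefore $F$ attains its minimum, and $D=0$ at every minimizer.

We call the kernel *regular* if $D'>0$ at every zero of $D$. In that case $D$ has exactly one zero, which is the unique minimizer of $F$.

**Proposition 4.** *Let $\phi$ have the form (3), let $x$ minimize $F$, and put $a_1=F(x)^2=T(x)^2$.*

*(a) We have $I_a\ge0$ if and only if $a\le a_1$. The solution of*

$$2u''=-a_1V'(u),\qquad u(1)=x,\quad u'(1)=0 \tag{4}$$

*satisfies $u(0)=0$, $u'>0$ on $[0,1)$, and $I_{a_1}(u)=0$.*

*(b) If $\phi$ is regular, then $I_{a_1}(z)\ge c\,\mathrm{dist}(z,\{0,u\})^2$ on $H$ for some $c>0$.*

*(c) Put $Q(z)=\int\big(z'^2-\frac{a_1}2V''(u)z^2\big)dt$. If $D'(x)=0$, there is $h\in H$ with $h(t)\ge t$ and $Q(h)=0$.*

**Proof:** If $\max z=0$, then $I_a(z)\ge\|z\|^2$. If $y=\max z>0$, then

$$I_a(z)\ge2\sqrt a\int|z'|\sqrt{V(y)-V(z)}\,dt-aV(y)\ge\sqrt a\,V(y)\big(F(y)-\sqrt a\big). \tag{5}$$

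Hence $I_a\ge0$ for $a\le a_1$.

For $y$ near $x$, let $w_y$ solve (4) with $x$ replaced by $y$. Then $w_y'^2=a_1(V(y)-V(w_y))$, so $w_y$ rises from $0$ at time $1-T(y)/\sqrt{a_1}$ to $y$ at time $1$. In particular, $u=w_x$ vanishes at $0$ and gives equality in (5) for $a=a_1$. Thus $I_a(u)<0$ for $a>a_1$, which proves (a).

Since $u$ minimizes $I_{a_1}$, we have $Q\ge0$. The function $h=\partial_yw_y|_{y=x}$ satisfies

$$2h''=-a_1V''(u)h,\qquad h(1)=1,\quad h'(1)=0,\quad h(0)=u'(0)T'(x)/\sqrt{a_1}.$$

Every $z\in H$ with $Q(z)=0$ solves the same equation with $z'(1)=0$, so it is a multiple of $h$. Also, $F'(x)=D(x)=0$, so $T'(x)$ has the sign of $D'(x)$.

In case (c), it follows that $h\in H$ and $Q(h)=0$. Then $Q(|h|)=0$, so $|h|=h$. Since $h$ has no double zero, $h>0$ on $(0,1]$ and $h'(0)>0$. A large multiple of $h$ is therefore at least $t$.

In case (b), we have $h\notin H$, so $Q$ is positive definite. It is a compact perturbation of $\|\cdot\|^2$, so it is coercive. This gives the inequality near $u$. The inequality holds near $0$ because $V(y)=O(|y|^3)$, and for large $\|z\|$ because $V(y)=O(|y|)$.

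It remains to exclude other zeros and near-zeros. If $z\ne0$ and $I_{a_1}(z)=0$, then $2z''=-a_1V'(z)\le0$ and $z'(1)=0$. So $z(1)=\max z>0$, and (5) forces $z(1)=x$ and $z=u$. Finally, a bounded sequence with $I_{a_1}\to0$ has a subsequence converging weakly to a zero of $I_{a_1}$. The norms then converge too, so the convergence is strong. This proves (b). ∎

## 3 Two Lemmas

In this section $\phi=\sin$, so $V=v$ and $a_1=a_*$. Let $x_*$ be a minimizer of $F$, and let $u_*$ be the corresponding solution of (4). Write

$$Z_y(\sigma)=1-\frac{v(y-y\sigma)}{v(y)},\qquad Z_*=Z_{x_*}.$$

Recall that $\Psi(Z_*)=0$.

### 3.1 Comparing Profiles

**Lemma 5.** *We have $a_*<8.12$ and $1/3<x_*<6\pi/5$. For $0<y<2\pi$, we have $\partial_yZ_y<0$ on $(0,1)$, and hence $\frac{d}{dy}\Psi(Z_y)>0$.*

**Proof:** Take $z=3.5\sin(\pi t/2)$, so that $\|z\|^2<15.113$. The first four terms of the Taylor series of $v$ give

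$$\int v(z)\,dt\ge\frac2\pi\left(\frac{3.5^3}{9}-\frac{3.5^5}{225}+\frac{3.5^7}{11025}-\frac{3.5^9}{893025}\right)>1.862 .$$

Therefore $a_*<15.113/1.862<8.12$.

Next, $v(x)-v(y)\le\min\{2(x-y),v(x)\}$ for $0\le y\le x$. This gives $T(x)\ge(x+v(x)/2)/\sqrt{v(x)}$, that is,

$$T(x)^2\ge\frac{x^2}{v(x)}+x+\frac{v(x)}4. \tag{6}$$

Now consider

$$e(y)=\frac{yv'(y)}{v(y)}=\frac1{v(y)}\int_0^y\Big(1+s\cot\frac s2\Big)v'(s)\,ds .$$

On $(0,2\pi)$, this is a running weighted average of a strictly decreasing function, so it is strictly decreasing. Since $e(\pi)=2$, the function $x^2/v(x)$ increases on $[\pi,2\pi]$.

The right side of (6) is $8.1207\ldots$ at $6\pi/5$, and it increases up to $2\pi$. It is at least $3\pi$ for $x\ge2\pi$, because $v(x)\le2x$. It is at least $18$ for $x\le1/3$, because $v(x)\le x^3/6$. Since $T(x_*)^2=a_*<8.12$, the bounds on $x_*$ follow.

Lastly, for $0<s<1$,

$$\partial_y\log\frac{v(ys)}{v(y)}=\frac{e(ys)-e(y)}y>0 .$$

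So $\partial_yZ_y<0$, and the integrand of $\Psi$ has negative derivative in $Z$. ∎

### 3.2 Convexity and Fresnel Integrals

The function $Z^{-1/2}-2Z^{1/2}$ is convex. Its derivative is $-\rho(Z)$, where $\rho(Z)=\frac12Z^{-3/2}+Z^{-1/2}$. Hence $\Psi$ is convex, and every profile $Z$ satisfies

$$\Psi(Z)\ge L(Z):=\int\rho(Z_*)(Z_*-Z)\,d\sigma. \tag{7}$$

The functional $L$ is affine, which will let us pass from one sine to two.

**Lemma 6.** *We have $L(Z_y)>0$ for every $y>x_*$.*

**Proof:** For $y<2\pi$, this follows from Lemma 5. So assume $y\ge2\pi$.

Let $Y$ be the piecewise linear function through $(0,0)$, $(\frac12,\frac{25}{32})$, and $(1,1)$. The profile $Z_{6\pi/5}$ is convex on $[0,\frac16]$ and concave on $[\frac16,1]$. Its slope at $0$ is $1.5650\ldots>\frac{25}{16}$, and its value at $\frac12$ is $0.7856\ldots>\frac{25}{32}$. Together with Lemma 5, this gives $Z_*\ge Z_{6\pi/5}\ge Y$.

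Put

$$\rho_1(\sigma)=\rho(25\sigma/16)=0.256\,\sigma^{-3/2}+0.8\,\sigma^{-1/2},$$

so that $\rho_1\le\rho(Y)$. Direct integration gives

$$2\int Y^{1/2}=1.5323\ldots,\qquad\int\big(\rho(Y)-\rho_1\big)=0.1503\ldots .$$

Since $\Psi(Z_*)=0$, we have $\int\rho(Z_*)Z_*=2\int Z_*^{1/2}$. Using $0\le Z_y\le1$, we obtain

$$L(Z_y)\ge2\int Y^{1/2}-\int\rho(Y)Z_y>1.38-\int\rho_1Z_y .$$

Now, $v(y)Z_y(\sigma)=y\sigma+\sin(y-y\sigma)-\sin y$. The Fresnel integrals give

$$\int_0^\infty\sigma^{-3/2}\big(\sin(y-y\sigma)-\sin y\big)d\sigma=-\sqrt{2\pi y}\,(\sin y+\cos y),$$

$$\int_0^\infty\sigma^{-1/2}\sin(y-y\sigma)\,d\sigma=\sqrt{\frac\pi{2y}}\,(\sin y-\cos y).$$

Write $A=0.256\sqrt{2\pi y}$ and $B=0.8\sqrt{\pi/(2y)}$. Subtracting the integrals over $[1,\infty)$, we find

$$v(y)\int\rho_1Z_y=\tfrac{392}{375}y-A(\sin y+\cos y)+B(\sin y-\cos y)-1.088\sin y+R,$$

where $R=\int_1^\infty\rho_1(\sigma)\sin(y\sigma-y)\,d\sigma$. Since $\rho_1$ decreases to zero, $|R|\le2\rho_1(1)/y=2.112/y$. Therefore

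$$v(y)L(Z_y)>\frac y3+(A-B-0.292)\sin y+(A+B)\cos y-\frac{2.112}y. \tag{8}$$

For $y\ge2\pi$, we have $A>1.6$ and $B\le0.4$, so both trigonometric coefficients are positive. We check that the right side of (8) is positive in three ranges.

1. On $[2\pi,5\pi/2]$, both trigonometric terms are nonnegative, and $y/3>2.112/y$.
2. On $[5\pi/2,3\pi]$, the sine term is nonnegative. The quantity $(A+B+2.112/y)/y$ is decreasing, and it is less than $0.31$ at $5\pi/2$.
3. For $y\ge3\pi$, the trigonometric terms sum to at least $-\sqrt{2A^2+2B^2}$. The quantity $(\sqrt{2A^2+2B^2}+2.112/y)/y$ is decreasing, and it is less than $0.33$ at $3\pi$. ∎

By Lemmas 5 and 6 and inequality (7), $\Psi(Z_y)$ has the sign of $y-x_*$ for every $y>0$. In particular, the sine kernel is regular.

## 4 When $a$ is small

We now find the equilibrium just after the pure strategy fails.

**Proposition 7.** *Let $\phi$ be a regular kernel of the form (3). For $a>a_1$ sufficiently close to $a_1$, the unique optimal strategy is*

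$$\mu=(1-p)\delta_g+p\,\delta_{g-u},\qquad p=\frac{a-a_1}{2a},$$

*where $2g''=-a\big[(1-p)\phi'(0)+p\phi'(u)\big]$ and $g(0)=g'(1)=0$.*

**Proof:** The function $g$ satisfies (1) for this $\mu$. Since $a(1-p)=a_1+ap$, formula (2) becomes

$$S(g-z,\mu)-S(g,\mu)=I_{a_1}(z)+ap\,J(z),$$

$$J(z)=\int\big[V(u-z)-V(u)+V'(u)z-V(z)\big]dt .$$

We have $J(0)=0$, and the derivative of $J$ vanishes at both $0$ and $u$. Also,

$$J(u)=\int\big(uV'(u)-2V(u)\big)dt=0,$$

because $2\|u\|^2=a_1\int uV'(u)$ by (4), while $\|u\|^2=a_1\int V(u)$. Since $|V''|\le1$, it follows that $|J(z)|\le\mathrm{dist}(z,\{0,u\})^2$.

By Proposition 4(b), when $ap<c$ the minimizers of $S(\cdot,\mu)$ are exactly $g$ and $g-u$. The minimum is $S(\mu,\mu)=0$, so $\mu$ is optimal.

Any optimal strategy must then have the form $(1-p')\delta_g+p'\delta_{g-u}$, and $g$ must be a best reply to it. Equation (1) gives $(p-p')V'(u)\equiv0$, so $p'=p$. ∎

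**Proof of Theorem 2:** Everything except $a_*>\pi^3/4$ follows from Proposition 4, Section 3, and Proposition 7. For that bound, we use the two inequalities behind the argument of [1]: $v(y)\le y^2/\pi$, and $\|z\|^2\ge\frac{\pi^2}4\int z^2$ on $H$. The first is strict for small $y>0$. Hence

$$\|u_*\|^2=a_*\int v(u_*)\,dt<\frac{4a_*}{\pi^3}\|u_*\|^2 .\qquad∎$$

## 5 Variations of the Game

### 5.1 Two Sines

With a second sine, we can make $Q$ almost degenerate while keeping the kernel regular. We do this by increasing $\omega$ until regularity first fails.

**Proposition 8.** *There are a function $h\in H$ with $h(t)\ge t$ and a sequence of regular kernels (3), with $0<\theta_k<1$ and rational $\omega_k\in(1,60)$, whose thresholds are less than $17$ and whose forms $Q_k$ satisfy $Q_k(h)\to0$.*

**Proof:** We proceed in four steps.

*Step 1: Bounding the threshold.* On $[0,\infty)$, we have $V(y)\ge\frac12v(y)$ if $\theta\le\frac12$, and $V(y)\ge\frac12\omega^{-2}v(\omega y)$ otherwise. Testing $I_a$ with $u_*$ or $u_*/\omega$ gives $a_1\le2a_*<17$ for every kernel (3).

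*Step 2: Locating the zeros of $D$.* The profile of $V$ at $x$ is a convex combination of two sine profiles, so

$$D(x,\theta,\omega)=\Psi\big((1-\vartheta)Z_x+\vartheta Z_{\omega x}\big),\qquad\vartheta=\frac{\theta\,\omega^{-2}v(\omega x)}{V(x)} .$$

For fixed $x$ and $\omega$, the number $\vartheta$ increases strictly from $0$ to $1$ as $\theta$ does. If $\omega=1$ or $\theta\in\{0,1\}$, the kernel is regular by Section 3, and the zero of $D$ is $x_*$ or $x_*/\omega$.

Now let $\omega>1$ and $0<\theta<1$. If $x\le x_*/\omega$, then $D<0$ by convexity. If $x\ge x_*$, then $D>0$ by (7) and Lemma 6. So every zero satisfies

$$x_*/\omega<x<x_* . \tag{9}$$

Conversely, fix $x$ and $\omega$ satisfying (9). Then $D$ is convex in $\vartheta$, negative at $\vartheta=0$, and positive at $\vartheta=1$. Hence it vanishes for exactly one $\theta\in(0,1)$, and it changes sign there.

*Step 3: Regularity fails at $\omega=60$.* The point $x=1/3$ satisfies (9) by Lemma 5, so it is a zero of $D$ for some $\theta$. If this kernel were regular, then $x$ would minimize $F$, and

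$$a_1=T(x)^2\ge\frac{x^2}{V(x)}\ge\min\left\{\frac{(1/3)^2}{v(1/3)},\frac{20^2}{v(20)}\right\}\ge18 .$$

This contradicts Step 1.

*Step 4: The first failure.* Consider the triples $(x,\theta,\omega)$ with $1\le\omega\le60$, $D=0$, and $\partial_xD\le0$. This set is nonempty by Step 3. It is compact by Step 2, since $D$ is continuous and is smooth near its zeros. Choose a member $(x_0,\theta_0,\omega_0)$ with $\omega_0$ as small as possible. Then $\omega_0>1$, $0<\theta_0<1$, and (9) holds.

Take rational numbers $\omega_k<\omega_0$ tending to $\omega_0$. By the sign change in Step 2, for large $k$ there are $\theta_k\to\theta_0$ with $D(x_0,\theta_k,\omega_k)=0$. These kernels are regular by the choice of $\omega_0$. So for each of them, $x_0$ minimizes $F$ and $\partial_xD>0$ at $x_0$.

In the limit, $x_0$ minimizes $F$ for the kernel $(\theta_0,\omega_0)$, and $\partial_xD=0$ there. Proposition 4(c) gives $h\ge t$ with $Q_0(h)=0$. The thresholds $F(x_0)^2$ converge, and so the solutions of (4) converge uniformly. Therefore $Q_k(h)\to Q_0(h)=0$. ∎

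### 5.2 Three Sines

Next, we show that a rapidly oscillating sine turns a nearly degenerate function into many functions.

**Proposition 9.** *Let $\phi$, $a$, $p$, and $u$ be as in Proposition 7, with $a\le18$. Suppose that $h\in H$ satisfies $h(t)\ge t$ and*

$$\lambda:=\int\Big(h'^2-\frac{a(1-p)}2V''(u)h^2\Big)dt<10^{-10}n^{-6}.$$

*Put $\phi_\ell(x)=\phi(x)+\dfrac{\sin\ell x}{ap\,\ell^2}$. Then $N(\phi_\ell,a)>n$ for all sufficiently large $\ell$.*

**Proof:** Suppose that, along a sequence $\ell\to\infty$, the kernel $\phi_\ell$ has an optimal strategy $\mu_\ell=\sum_{j=1}^np_j\delta_{g_j}$. We take all $p_j>0$, allow repeated functions, and suppress the dependence on $\ell$.

*Step 1: Isolating the functions near $g-u$.* By (1), we may pass to a subsequence along which each $p_j$ converges and each $g_j$ converges in $C^1$. The limiting strategy is optimal for $\phi$, so it is the strategy $\mu$ of Proposition 7.

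Let $\Lambda$ be the set of indices with $g_j\to g-u$. Define

$$c_j=p_j/p,\qquad\Delta_{jk}=\ell(g_j-g_k),\qquad m(t)=\sum_{j\in\Lambda}c_je^{i\ell g_j(t)} .$$

Then $\sum_{j\in\Lambda}c_j\to1$. We claim that

$$c_ke^{i\Delta_{jk}}\to0\ \text{ weakly in }L^2\qquad(j\in\Lambda,\ k\notin\Lambda). \tag{10}$$

This is clear if $p_k\to0$. Otherwise $g_k\to g$, so $d=g_k-g_j$ tends to $u$ in $C^1$. For $\chi\in C_c^1(0,1)$, we then have

$$\int\chi e^{-i\ell d}\,dt=\int\frac\chi{u'}\,d'e^{-i\ell d}\,dt+o(1).$$

The last integral is $O(1/\ell)$ by integration by parts. This proves (10). The functions in (10) are bounded, so their primitives from $0$ tend to zero uniformly.

*Step 2: Optimality makes $m$ small.* Let $\Phi_t(x)=\sum_kp_k\phi(x-g_k(t))$, which leaves out the third sine. For $j\in\Lambda$, Taylor's formula gives, uniformly in $t$,

$$\ell^2\big[\Phi_t(g_j-h/\ell)-\Phi_t(g_j)+\Phi_t'(g_j)h/\ell\big]\to\tfrac12(1-p)V''(u)h^2 .$$

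Here we used $\phi''(0)=0$ and $\phi''(-u)=V''(u)$.

Now apply (2) for the kernel $\phi_\ell$, with $z=h/\ell$, and multiply by $\ell^2$. Since $g_j$ is a best reply,

$$\sum_kc_k\int\big[(\cos h-1)\sin\Delta_{jk}+v(h)\cos\Delta_{jk}\big]dt\le\lambda+o(1).$$

By (10), we may drop the terms with $k\notin\Lambda$. Multiply by $c_j$ and sum over $j\in\Lambda$. The sine terms cancel in pairs, leaving

$$\int|m|^2v(h)\,dt\le\lambda+o(1). \tag{11}$$

*Step 3: The phases are nearly linear at first.* Put $\tau=1/(10\sqrt n)$. Fix $j,k\in\Lambda$, and write $\Delta=\Delta_{jk}$ and $b=\Delta'(0)$. We have $\Delta(0)=0$, and (1) gives

$$\Delta''=-\frac{a\ell}2\big(\Phi_t'(g_j)-\Phi_t'(g_k)\big)-\frac12\sum_rc_r(\cos\Delta_{jr}-\cos\Delta_{kr}).$$

The first term is at most $9|\Delta|$ in absolute value. The terms with $r\in\Lambda$ total at most $1+o(1)$ in absolute value, and the remaining terms have primitives that are $o(1)$. So $E=\max_{[0,\tau]}|\Delta'-b|$ satisfies

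$$E\le\tfrac92\tau^2(|b|+E)+\tau+o(1).$$

For large $\ell$, it follows that $E\le5\tau^2|b|+2\tau$.

Let $W(t)=\max\{1-t/\tau,0\}$. We claim that

$$\int_0^\tau W(t)\cos\Delta(t)\,dt\ge-21\tau^3. \tag{12}$$

If $|b|\tau\le1$, then $|\Delta|\le1+7\tau^2<\pi/2$ on $[0,\tau]$, and the integral is positive.

Otherwise, $y(t)=\Delta(t)/b$ satisfies $|y'-1|\le7\tau^2$ and $|y-t|\le7\tau^3$ on $[0,\tau]$. Replacing $W(t)$ by $W(y)y'$ changes the integral by at most $14\tau^3$. After substituting $y$ for $t$, moving the upper limit from $y(\tau)$ to $\tau$ changes it by at most $7\tau^3$. What remains is Fejér's kernel,

$$\int_0^\tau W(y)\cos by\,dy=\frac{1-\cos b\tau}{b^2\tau}\ge0 .$$

This proves (12).

*Step 4: With only $n$ functions, $m$ cannot be small.* Expand $|m|^2$, and use (12) on the terms with $j\ne k$. Since $|\Lambda|\le n$, the Cauchy–Schwarz inequality gives, for large $\ell$,

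$$\int|m|^2dt\ge\int_0^\tau W|m|^2dt\ge\Big(\frac\tau{2n}-21\tau^3\Big)\Big(\sum_{j\in\Lambda}c_j\Big)^2\ge\eta:=\frac1{40n^{3/2}} .$$

Also, $|m|^2\le2$ for large $\ell$, so the interval $[\eta/4,1]$ contributes at least $\eta/2$ to the first integral. On this interval, $v(h)\ge v(t)\ge t^3/7\ge(\eta/4)^3/7$. Then (11) gives

$$\lambda\ge\frac{\eta^4}{896}>10^{-10}n^{-6},$$

which is a contradiction. ∎

**Proof of Theorem 1:** By Proposition 8, choose a regular kernel with $0<\theta<1$, rational $\omega\in(1,60)$, $a_1<17$, and $Q(h)<10^{-10}n^{-6}$. Since $V>(1-\theta)v$ on $(0,\infty)$, testing with $u_*$ shows that $(1-\theta)a_1<a_*$.

As $a\downarrow a_1$, we have $a(1-p)\to a_1$, and so $\lambda\to Q(h)$. Fix $a>a_1$ close enough to $a_1$ that Propositions 7 and 9 apply and $(1-\theta)a<a_*$. Then $N(\phi_\ell,a)>n$ for a large integer $\ell$.

Finally, divide the kernel by $1-\theta$ and multiply the coupling by $1-\theta$. The game is unchanged, and it now has the stated form. ∎

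### 5.3 Small Changes to the Sine

**Proof of Corollary 3:** By Theorem 1, after absorbing the coupling into the kernel, there is a sum $\kappa$ of three sines with $N(\kappa,1)>n$. Put $\psi_\delta(x)=a^{-1}\delta^2\kappa(x/\delta)$, which tends to zero in $C^1$ as $\delta\to0$.

Let $g_a=\frac a4t(2-t)$. For the kernel $\sin+\psi_\delta$, integration by parts gives

$$\delta^{-2}S(g_a+\delta w,\,g_a+\delta z)=\|w\|^2-\|z\|^2-\int\kappa(w-z)\,dt+\frac a{\delta^2}\int v\big(\delta(w-z)\big)dt. \tag{13}$$

Since $I_{a_*}\ge0$, the last term is at most $(a/a_*)\|w-z\|^2$. As $a<a_*$, the expression (13) is at most $C_w-c\|z\|^2$, where $c>0$ and $C_w$ do not depend on $\delta$ or $z$.

Suppose that, along a sequence $\delta\to0$, there are optimal strategies using functions $g_a+\delta z_j$ with probabilities $p_j$, for $1\le j\le n$. Taking $w=0$ shows that $\sum p_j\|z_j\|^2$ is bounded. Pass to a subsequence along which every $p_j$ converges, and $z_j$ converges weakly whenever $\lim p_j>0$.

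For those indices, the last term of (13) tends to zero. The other indices contribute at most $o(1)$ to the average of (13). By weak lower semicontinuity of the norm, the limits form an optimal strategy for $(\kappa,1)$ with at most $n$ functions. This is a contradiction. ∎

## 6 Future Work

We do not know whether two sines are enough in Theorem 1. Our proof uses two to create a nearly degenerate function and a third to split it, so a different idea would be needed.

The proof also gives no explicit bound on $\ell$ in terms of $n$. It would be interesting to know how quickly the number of functions can grow with the degree of a three-term kernel.

Finally, our examples use one coupling for each kernel. We do not know whether, for every $n$, some sum of three sines needs more than $n$ functions for all sufficiently large $a$.
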